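# Power-Law Convergence of Decentralized FedAvg for Interpolating PL Objectives: Sharp Exponents for Randomly Placed Clients on Rings and Low-Dimensional Tori

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Decentralized FedAvg converges linearly on interpolating problems that satisfy the Polyak-Łojasiewicz (PL) inequality. The known rates are limited by the spectral gap, so on a ring of $N$ clients they guarantee little before order $N^2$ rounds. We determine how far this can be improved when $N=n^\nu$ clients are placed uniformly at random on a torus of dimension $\nu\le3$. We assume that the sample losses have bounded, Lipschitz Hessians, that the problem constants are fixed, and that $n$ is at least polylogarithmic in the model dimension and in $1/\epsilon$.

With the best constant step size up to the inverse smoothness constant, FedAvg needs $\tilde\Theta(\min\{\epsilon^{-1/(\nu+2)},n^2\})$ rounds to bring the global loss of every client's model below $\epsilon$ with high probability. It needs $\tilde\Theta(\min\{\epsilon^{-1/\nu},n^2\})$ rounds if the averaged model must also reach this loss. The power laws come from the curvature of the set of minimizers, and they occur even when all clients have the same minimizers. For model dimension and horizon polynomial in $N$, we also show that the largest safe step per round has order $(\log N)^{-2/\nu}$.

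## 1 INTRODUCTION

In federated learning, $N$ clients jointly solve

$$\min_{w\in\mathbb R^d}\ \Phi(w):=\frac1N\sum_{i=1}^N\Phi_i(w),$$

where $\Phi_i$ is the loss on the data of client $i$. In the decentralized form of FedAvg (McMahan et al., 2017), each client alternates between $T$ local SGD steps and averaging with its neighbors.

Maralappanavar et al. (2022) proved that this algorithm converges linearly under interpolation, sample-wise smoothness, and global and local PL inequalities. Their contraction factor per round is at least $\lambda_2^2$, where $\lambda_2$ is the second eigenvalue of the mixing matrix, and their step size shrinks polynomially with $N$. On a ring, $1-\lambda_2$ has order $N^{-2}$.

Some dependence on the network is unavoidable if similar clients are grouped together, because information must cross the graph. Random placement removes this obstacle. Moreover, for strongly convex local losses with a common minimizer, the linear rate does not depend on the network at all (Qin et al., 2022). This raises a question.

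*If the clients are placed at random, can the linear rate for PL objectives be made independent of the network size? If not, what is the true rate?*

**Contributions.** We answer the question on tori of dimension $\nu\in\{1,2,3\}$, for losses with Lipschitz Hessians.

- **Upper bound.** With a polylogarithmically small step per round, every client's model has loss $\tilde{\mathcal O}(r^{-\nu-2})$ after $r$ rounds, and the averaged model has loss $\tilde{\mathcal O}(r^{-\nu})$, with high probability (Theorem 1). We assume neither local PL nor a bound on heterogeneity.
- **Lower bound.** Both exponents are optimal for $r$ up to order $n^2$ (Theorem 2). In our example, any client training alone converges linearly to a global minimizer.
- **Step size.** Above a step per round of order $(\log N)^{-2/\nu}$, FedAvg can fail to converge with probability tending to one (Theorem 3).

The mechanism is as follows. Heterogeneity leaves the clients at slightly different points of the set of minimizers. Along this set there is no restoring force, so the variance of their positions decays only by diffusion, like $r^{-\nu/2}$. Since the set is curved, the averaged model misses it by a distance proportional to this variance. Each gossip step also pushes the clients off the set by the variance lost in that step, which has order $r^{-\nu/2-1}$. Squaring these distances gives the two exponents.

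Table 1: Rounds on a ring under interpolation, with problem constants fixed.

| Reference | Losses | Placement | Rounds |
|---|---|---|---|
| Qin et al. (2022) | each strongly convex | any | $\mathcal O(\log\frac1\epsilon)$ |
| Maralappanavar et al. (2022) | global and local PL | any | guarantee no better than $N^2\log\frac1\epsilon$ |
| Wu et al. (2024) | PL, small heterogeneity | any | $\mathcal O(N^4\log\frac1\epsilon)$ |
| This work, client models | PL, Lipschitz Hessians | random | $\tilde\Theta(\min\{\epsilon^{-1/3},N^2\})$ |
| This work, averaged model too | PL, Lipschitz Hessians | random | $\tilde\Theta(\min\{\epsilon^{-1},N^2\})$ |

## 2 FEDAVG IN THE DECENTRALIZED SETTING

### 2.1 NETWORK AND ALGORITHM

The nodes form the torus $\mathbb Z_n^\nu$, where $n\ge3$, $\nu\in\{1,2,3\}$ and $N=n^\nu$. The case $\nu=1$ is the ring. The mixing matrix has $P_{kj}=1/(2\nu+1)$ if $j=k$ or $j$ is adjacent to $k$, and $P_{kj}=0$ otherwise. Each $\Phi_i$ is the average of finitely many sample losses $\Phi_{i,j}$.

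**Algorithm 1** (Decentralized FedAvg with random placement)

1. Assign the clients to the nodes by a uniformly random bijection, which then stays fixed. Set $w_k^0=w^0$ at every node $k$.
2. In round $r=0,1,\dots$, node $k$ takes $T$ SGD steps of size $\eta$ from $w_k^r$. Each step uses $b$ independent uniform samples from its client's data. Call the result $v_k^r$.
3. Node $k$ ends the round by setting $w_k^{r+1}=\sum_jP_{kj}v_j^r$.

We write $h:=\eta T$ for the step per round and $\underline w^r:=\frac1N\sum_kw_k^r$ for the averaged model.

### 2.2 ASSUMPTIONS

**Assumption 1** (Sample-wise smoothness). Every $\Phi_{i,j}$ is non-negative and $L$-smooth.

**Assumption 2** (PL inequality and interpolation). We have $\|\nabla\Phi(w)\|^2\ge\mu\Phi(w)$ for all $w$, and $\Phi(w^0)\le\Delta$.

**Assumption 3** (Lipschitz Hessians). Every $\nabla^2\Phi_{i,j}$ is $\rho$-Lipschitz.

Assumption 2 forces $\min\Phi=0$, so every sample is interpolated. Assumption 3 is additional to those of Maralappanavar et al. (2022). Their local PL inequality, $\|\nabla\Phi_i\|^2\ge\mu\Phi_i$, is not needed for our upper bound, but both of our examples satisfy it.

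### 2.3 MAIN RESULTS

**Theorem 1.** *Under Assumptions 1–3 there are $c,C>0$, depending only on $L,\mu,\rho,\Delta$, with the following property. Let $R\ge1$ and $\Lambda=\log(dNR)$, and suppose that*

$$\Lambda/n^2\le h\le c\Lambda^{-2/\nu}.\tag{1}$$

*Then, with probability at least $1-1/N$, for all $1\le r\le R$,*

$$\max_k\Phi(w_k^r)\le C\Big(e^{-chr}+\frac{\Lambda^2e^{-cr/n^2}}{r^\nu(1+hr)^2}\Big),\qquad \Phi(\underline w^r)\le C\Big(e^{-chr}+\frac{\Lambda^2e^{-cr/n^2}}{r^\nu}\Big).$$

*If $R\le n^2$, the left inequality in equation 1 can be relaxed to $h\ge1/n^2$.*

*Proof:* See Appendix A.5. □

The next result shows that each term is needed, up to the factor $\Lambda^2$, for the first order $n^2$ rounds.

**Theorem 2.** *Fix $A\ge1$. There are $c,C>0$, a point $w^0\in\mathbb R^2$, and two losses $f_+,f_-$ with the same zero set, all depending only on $A$, with the following properties.*

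*(i) If each client holds the single sample $f_+$ or $f_-$, then Assumptions 1–3 and the local PL inequality hold, with constants depending only on $A$.*

*(ii) Let $h\le A(\log N)^{-2/\nu}$ and $1\le r\le cn^2$. For each of the inequalities*

$$\frac1N\sum_k\Phi(w_k^r)\ge c\Big(e^{-Chr}+\frac1{r^\nu(1+hr)^2}\Big),\qquad \Phi(\underline w^r)\ge c\Big(e^{-Chr}+\frac1{r^\nu}\Big),$$

*the number of clients holding $f_+$ can be chosen, depending on the network and on $\eta,T,r$, so that the inequality holds with probability at least $c$.*

*Proof:* See Appendix A.6. □

Larger steps do not avoid this lower bound.

**Theorem 3.** *There are absolute constants $A,\eta_0,N_0$ such that every $N=n^\nu\ge N_0$ admits an instance in $\mathbb R^2$ with the following properties. It satisfies Assumptions 1–3 and the local PL inequality with absolute constants. If $\eta\le\eta_0$ and $h\ge A(\log N)^{-2/\nu}$, then with probability at least $1-e^{-\sqrt N}$,*

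$$\max_k\Phi(w_k^r)\ge1\quad\text{for all }r.$$

*Proof:* See Appendix A.7. □

Thus the upper limit in equation 1 is optimal up to a constant when $d$ and $R$ are polynomial in $N$.

To state the round complexity, fix $d\ge2$ and let $L,\rho,\Delta,1/\mu$ exceed a sufficiently large absolute constant. Let $R_{\rm cl}$ be the least $r\ge1$ for which some choice of $\eta\le1/L$, $T$ and $b$ gives $\max_k\Phi(w_k^r)\le\epsilon$, with probability at least $1-1/N$, on every instance satisfying Assumptions 1–3. Define $R_{\rm av}$ in the same way, with the additional requirement $\Phi(\underline w^r)\le\epsilon$.

**Corollary 1.** *Let $\epsilon\le1/2$, $\Lambda_\epsilon=\log(dN/\epsilon)$ and $n\ge C\Lambda_\epsilon^{3/2}$. With constants depending only on $L,\mu,\rho,\Delta$,*

$$c\min\{\epsilon^{-\frac1{\nu+2}},n^2\}\le R_{\rm cl}\le C\min\{\Lambda_\epsilon^{2/\nu}\epsilon^{-\frac1{\nu+2}},\,n^2\log\tfrac1\epsilon\},$$

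$$c\min\{\epsilon^{-\frac1\nu},n^2\}\le R_{\rm av}\le C\min\{\Lambda_\epsilon^{2/\nu}\epsilon^{-\frac1\nu},\,n^2\log\tfrac1\epsilon\}.$$

*Proof:* See Appendix A.8. □

## A APPENDIX

### A.1 NOTATION

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. For a node $k$, $|k|$ is the length of its shortest representative in $\mathbb Z^\nu$. For a family $u=(u_k)$ of vectors, put

$$\|u\|_\infty=\max_k\|u_k\|,\qquad \operatorname{osc}(u)=\max_{k,j}\|u_k-u_j\|,\qquad \Gamma(u)_k=\sum_jP_{kj}\|u_j-(Pu)_k\|^2.$$

Let $\mathcal M=\{\Phi=0\}$, and let $\operatorname{dist}(w)$ be the distance from $w$ to $\mathcal M$. A *loss* is any average of sample losses. We write $f_k^r$ for the average of the $bT$ sample losses used by node $k$ in round $r$, and set

$$\sigma_r=\max_k\operatorname{dist}(w_k^r),\qquad D_r=\max_k\Gamma(v^r)_k.$$

In Appendices A.4 and A.5 we may assume $\mu\le L$ and $h\le\min\{1,1/(2L)\}$. There, $c$, $C$ and $\mathcal O(\cdot)$ depend only on $L,\mu,\rho,\Delta$, and any further dependence is shown by a subscript.

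### A.2 CONCLUSION

On tori of dimension at most three, and with Lipschitz Hessians, random placement removes the spectral gap from the step size of FedAvg. It gives a power law that holds uniformly in the network size, up to logarithms. A linear rate with this uniformity is impossible.

Our bounds leave logarithmic gaps in the round complexity. The constants in Theorem 1 are not optimized and can be exponentially large in a power of $L/\mu$. The lower bounds concern constant-step FedAvg, and we make no claim about other algorithms or other graphs.

### A.3 RELATED WORK

Bassily et al. (2018) proved linear convergence of centralized SGD under interpolation and PL. Koloskova et al. (2020) and Qin et al. (2022) treated decentralized SGD for strongly convex interpolating losses. The closest works are Maralappanavar et al. (2022) and Wu et al. (2024). They allow PL objectives and any placement, and both their step sizes and their rates deteriorate polynomially as a ring grows. Bai et al. (2024) gave lower bounds for general decentralized first-order methods under PL, with adversarially placed data.

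Several works look beyond the spectral gap. Vogels et al. (2023) obtained gap-free guarantees for convex losses and related them to the spectral dimension. Takezawa et al. (2026) sharpened the topology dependence of the general convex and non-convex rates of decentralized SGD. Le Bars et al. (2022) and Dandi et al. (2022) studied how the arrangement of data affects convergence. To our knowledge, none of these works gives the power laws of Corollary 1 or the threshold of Theorem 3.

Our proofs borrow several ideas.

- The structure of PL functions near their minimizers is developed by Rebjock & Boumal (2023).
- Negative curvature that shrinks with the loss appears in the stability analysis of Richards & Kuzborskij (2021).
- Deriving diffusive decay from sensitivity estimates and concentration is a method of stochastic homogenization (Gloria et al., 2015).
- Lemma 2(iv) is the standard semigroup gradient estimate (Bakry et al., 2014), and Lemma 3 uses the martingale of Maurey (1979).
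- Theorem 2 uses a Cramér–Rao argument. Theorem 3 uses rare regions, as in the theory of Lifshitz tails.

### A.4 USEFUL LEMMAS

**Lemma 1.** *The set $\mathcal M$ is non-empty, and the following hold.*

*(i) We have $\frac\mu4\operatorname{dist}^2\le\Phi\le\frac L2\operatorname{dist}^2$ and $\|\nabla\Phi\|\ge\frac\mu2\operatorname{dist}$. Every loss $f$ satisfies $\|\nabla f\|\le L\operatorname{dist}$ and $\nabla^2f\succeq-\rho\operatorname{dist}\cdot I$.*

*(ii) Every convex combination $\bar u=\sum_ja_ju_j$ satisfies*

$$\Big\|\nabla\Phi(\bar u)-\sum_ja_j\nabla\Phi(u_j)\Big\|\le\frac\rho2\sum_ja_j\|u_j-\bar u\|^2,\qquad \operatorname{dist}(\bar u)\le C\big(\max_j\operatorname{dist}(u_j)+\operatorname{osc}(u)^2\big).$$

*(iii) The local iterates of node $k$ in round $r$ stay within $2\operatorname{dist}(w_k^r)$ of $\mathcal M$, and*

$$\|v_k^r-w_k^r\|\le2Lh\operatorname{dist}(w_k^r),\qquad v_k^r=w_k^r-h\nabla f_k^r(w_k^r)+\mathcal O(h^2\operatorname{dist}(w_k^r)).$$

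*Proof:* Along the gradient flow of $\Phi$ we have $\frac d{dt}\sqrt\Phi\le-\frac{\sqrt\mu}2\|\dot w\|$. Hence the flow from $w$ converges to a zero of $\Phi$ within distance $2\sqrt{\Phi(w)/\mu}$, as in Karimi et al. (2016). Every loss is minimized on $\mathcal M$, so there its gradient vanishes and its Hessian is positive semidefinite. This gives (i).

For (ii), expand $\nabla\Phi$ around $\bar u$ and then apply (i).

For (iii), each local step multiplies the distance to a fixed point of $\mathcal M$ by at most $1+\eta L$, and $(1+\eta L)^T\le2$. Summing the steps gives the first bound. Smoothness then gives the second. □

**Lemma 2.** *Let $\kappa_r=\max_{k,j}(P^r)_{kj}$. With absolute constants:*

*(i) $\kappa_r\le C((r+1)^{-\nu/2}+n^{-\nu})$.*

*(ii) For $r\ge1$, $\sum_j(P^r)_{kj}|j-k|\le C\sqrt r$ and $\sum_j\sqrt{(P^r)_{kj}}\le Cr^{\nu/4}$.*

*(iii) For $r\ge Cn^2$, $\operatorname{osc}(P^ru)\le\frac14\operatorname{osc}(u)$.*

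*(iv) $\Gamma(P^ru)_k\le\operatorname{osc}(u)^2/(r+1)$.*

*Proof:* The eigenvalues of $P$ are

$$\lambda_\omega=\frac{1+2\sum_i\cos\omega_i}{2\nu+1},\qquad \omega\in\tfrac{2\pi}n\mathbb Z^\nu\cap(-\pi,\pi]^\nu,$$

and $|\lambda_\omega|\le e^{-c|\omega|^2}$. Parts (i) and (iii) follow from $|(P^r)_{kj}-1/N|\le\frac1N\sum_{\omega\ne0}|\lambda_\omega|^r$.

The displacement of the random walk has fourth moment at most $Cr^2$. This gives the first bound in (ii). The second follows from Cauchy–Schwarz with weights $1+|j-k|^4/r^2$, whose reciprocals sum to $\mathcal O(r^{\nu/2})$ because $\nu\le3$.

For (iv), $Pu$ is an average of translates of $u$, so convexity gives $\Gamma(Pu)\le P\Gamma(u)$. Also $\Gamma(u)=P\|u\|^2-\|Pu\|^2$, with norms taken node by node. Therefore

$$(r+1)\Gamma(P^ru)\le\sum_{s=0}^rP^{r-s}\Gamma(P^su)=P^{r+1}\|u\|^2-\|P^{r+1}u\|^2\le\|u\|_\infty^2.$$

Apply this after subtracting one entry of $u$ from all entries. □

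A *configuration* specifies, for each node, its client and all the minibatches drawn there. A function $F$ of the configuration has *weights* $\alpha=(\alpha_j)$ if changing the configuration on any set $J$ of nodes changes $F$ by at most $\sum_{j\in J}\alpha_j$ in norm.

**Lemma 3.** *Suppose that $F$ takes values in $\mathbb R^d$ or in the symmetric $d\times d$ matrices, and has weights $\alpha$. Then $\|F-\mathbb EF\|\le C\sqrt\Lambda\|\alpha\|$ with probability at least $1-(NR)^{-4}$.*

*Proof:* Reveal the nodes in order of decreasing $\alpha_j$, and consider two possible outcomes at node $j$. By swapping the two clients, their completions can be coupled to differ only at $j$ and at most one later node. Thus the increment of the Doob martingale at $j$ has norm at most $2\alpha_j$.

The matrix Azuma inequality (Tropp, 2012, Theorem 7.1) states that symmetric $d\times d$ martingale differences with $\|X_j\|\le a_j$ satisfy

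$$\Pr\Big(\Big\|\sum_jX_j\Big\|\ge t\Big)\le2d\exp\Big(-\frac{t^2}{8\sum_ja_j^2}\Big).$$

This proves the matrix case. A vector embeds isometrically as the off-diagonal block of a symmetric matrix of size $d+1$. □

### A.5 PROOF OF THEOREM 1

The proof couples two estimates. If the clients stay close to $\mathcal M$, the influence of each client spreads like a random walk, so the models concentrate (Lemmas 4 and 5). If the models concentrate, gossip moves them only slightly away from $\mathcal M$, and the local steps pull them back (Lemma 6). An induction closes the loop.

#### A.5.1 USEFUL LEMMAS TO PROVE THEOREM 1

We first show that a gradient step is almost non-expansive near $\mathcal M$, even between distant points.

**Lemma 4.** *Let $\operatorname{dist}(w),\operatorname{dist}(w')\le\sigma\le B$ and $e=w-w'$. Every loss $f$ satisfies*

$$\|e-\eta(\nabla f(w)-\nabla f(w'))\|\le(1+C_B\eta\sigma)\|e\|.$$

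*Proof:* Suppose first that $\|e\|^2\le\sigma$. By Lemma 1(ii), the segment from $w$ to $w'$ lies within $C\sigma$ of $\mathcal M$. The mean Hessian of $f$ on this segment therefore has its spectrum in $[-C\sigma,L]$. The claim follows since $\eta L\le1$.

Now suppose that $\|e\|^2>\sigma$, so that $\sigma\le\sqrt B\|e\|$. Let $q,q'\in\mathcal M$ be nearest points to $w,w'$. Then $\|q-q'\|\le C_B\|e\|$. Since $\nabla f$ vanishes at both points, $\|\nabla^2f(q)(q-q')\|\le\frac\rho2\|q-q'\|^2$. Hence

$$\|\nabla^2f(q)e\|\le\tfrac\rho2\|q-q'\|^2+2L\sigma\le C_B\|e\|^2.$$

Expanding $\nabla f(w)$ around $q$ gives

$$|\langle\nabla f(w),e\rangle|\le\sigma\|\nabla^2f(q)e\|+\tfrac\rho2\sigma^2\|e\|\le C_B\sigma\|e\|^2.$$

The same bound holds at $w'$. Finally, $\|\nabla f(w)-\nabla f(w')\|^2\le4L^2\sigma^2\le4L^2\sigma\|e\|^2$. Expanding the square proves the claim. □

Lemma 3 needs bounds for every configuration, including atypical ones. We therefore modify the algorithm away from $\mathcal M$.

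**Lemma 5.** *Let $\gamma_r=B(1+hr)^{-1-\nu/2}$. There is a process $\tilde w^r$, which is a function of the configuration commuting with translations of the torus, such that:*

*(i) $\tilde w^r=w^r$ whenever $\sigma_s\le\gamma_s$ for all $s<r$;*

*(ii) $\tilde w_k^r$ has weights $\alpha_{kj}^r=C_B\sum_{s<r}h\gamma_s(P^{r-s})_{kj}$.*

*Proof:* Shift coordinates so that $w^0=0$, and note that $\sum_sh\gamma_s\le C_B$. Define the non-empty set

$$S_r=\Big\{w:\ \operatorname{dist}(w)\le\gamma_r,\ \ \|w\|\le\operatorname{dist}(0)+2L\sum_{s\ge0}h\gamma_s\Big\}.$$

Fix a sequence of $T$ minibatch losses, and let $\mathcal T$ perform the corresponding local steps. By Lemmas 1(iii) and 4, $\mathcal T$ is $(1+a_r)$-Lipschitz on $S_r$, with $a_r=C_Bh\gamma_r$. Put $F=\frac12(\mathrm{id}-\mathcal T/(1+a_r))$. On $S_r$, the map $\mathrm{id}-2F$ is 1-Lipschitz, which means that $F$ is firmly non-expansive. Also $\|F\|\le C_Bh\gamma_r$ there.

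A firmly non-expansive map on a subset of a Hilbert space has a firmly non-expansive extension to the whole space, with values in the closed convex hull of its range (Bauschke, 2007). Choose one such extension $\tilde F$ for each round and each sequence of losses, and set $\tilde{\mathcal T}=(1+a_r)(\mathrm{id}-2\tilde F)$. This map agrees with $\mathcal T$ on $S_r$ and is $(1+a_r)$-Lipschitz everywhere. Any two such maps for round $r$ differ uniformly by at most $C_Bh\gamma_r$.

Define $\tilde w$ by using $\tilde{\mathcal T}$ in place of $\mathcal T$ in Algorithm 1. Under the hypothesis of (i), Lemma 1(iii) gives $w_k^s\in S_s$ for all $s<r$, which proves (i).

If two configurations differ only on $J$, the node-wise distances $e^r$ between their processes satisfy

$$e^{r+1}\le P\big((1+a_r)e^r+C_Bh\gamma_r\mathbf 1_J\big),\qquad e^0=0.$$

Since $\prod_r(1+a_r)\le C_B$, this proves (ii). □

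Next we show that the clients are attracted to $\mathcal M$ collectively, although a single local loss may be flat in most directions.

**Lemma 6.** *There are constants $c,\delta,t_1>0$ with the following property. Fix $w^*\in\mathcal M$ and let $n^{-2}\le h\le c\Lambda^{-2/\nu}$. There is an integer $1\le m_1\le t_1/h$ such that, with probability at least $1-N^{-2}$,*

$$\sigma_r\le\tfrac14\sigma_{r-m_1}+C\sum_{s=r-m_1}^{r-1}D_s$$

*for every $m_1\le r\le R$ for which all $w_k^s$ with $r-m_1\le s\le r$ lie within $\delta$ of $w^*$.*

*Proof:* Let $H=\nabla^2\Phi(w^*)$, let $H^+$ be its pseudoinverse, and let $\Pi=H^+H$. Applying the PL inequality along an eigenvector shows that each non-zero eigenvalue of $H$ is at least $\mu/2$. For a loss $f$, put $H_f=\nabla^2f(w^*)$. Since $H$ is a positive combination of the positive semidefinite sample Hessians, $H_f=\Pi H_f\Pi$.

Define $y(w)=H^+\nabla\Phi(w)$. Let $\|w-w^*\|\le\delta$ and let $q\in\mathcal M$ be nearest to $w$. Since $\|q-w^*\|\le2\delta$,

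$$\nabla f(w)=H_f(w-q)+\mathcal O(\delta\operatorname{dist}(w)),\qquad y(w)=\Pi(w-q)+\mathcal O(\delta\operatorname{dist}(w)).$$

Thus $\nabla f(w)=H_fy(w)+\mathcal O(\delta\operatorname{dist}(w))$. Taking $f=\Phi$ and using Lemma 1(i) gives, for small $\delta$,

$$c\operatorname{dist}(w)\le\|y(w)\|\le C\operatorname{dist}(w).\tag{2}$$

Put $y_k^s=y(w_k^s)$. Let $\mathbf H^s$ be block diagonal with blocks $H_k^s=H_{f_k^s}$. We may assume $h\le\delta$. Lemma 1(iii) for the local steps and Lemma 1(ii) for the averaging give

$$y^{s+1}=P(I-h\mathbf H^s)y^s+e^s,\qquad \|e^s\|_\infty\le C\delta h\|y^s\|_\infty+CD_s.\tag{3}$$

Each operator $P(I-h\mathbf H^s)$ is non-expansive in $\|\cdot\|_\infty$.

Choose $m$ so that $\tau=mh\in[\mu/(16L^2),\mu/(8L^2)]$. Expand the product of these operators over rounds $t,\dots,t+m-1$. It equals $P^m(I-\tau H)-E$ plus a remainder of norm at most $e^{L\tau}-1-L\tau\le\mu\tau/8$, where

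$$E_{kj}=h\sum_{s=0}^{m-1}\sum_i(P^{m-s})_{ki}(P^s)_{ij}(H_i^{t+s}-H).$$

The matrix $E_{kj}$ has mean zero and weights $\alpha_i=2Lh\sum_s(P^{m-s})_{ki}(P^s)_{ij}$. Since $m\le Cn^2$ and $\nu\le3$, Lemma 2(i) gives

$$\|\alpha\|\le2Lh\sum_{s<m}\sqrt{\kappa_{m-s}\kappa_s(P^m)_{kj}}\le Chm^{1-\nu/2}\sqrt{(P^m)_{kj}}.$$

Apply Lemma 3 for all $k,j$ and $t<R$. By Lemma 2(ii), with probability at least $1-N^{-2}$, all these matrices satisfy

$$\max_k\sum_j\|E_{kj}\|\le C\sqrt\Lambda\,h^{\nu/4}\le\mu\tau/8.$$

On the range of $H$ we have $\|I-\tau H\|\le1-\mu\tau/2$. Equation 3 also bounds each intermediate $\|y^s\|_\infty$ by $C(\|y^t\|_\infty+\sum_{s=t}^{t+m-1}D_s)$. Therefore

$$\|y^{t+m}\|_\infty\le\Big(1-\frac{\mu\tau}4+C\delta\tau\Big)\|y^t\|_\infty+C\sum_{s=t}^{t+m-1}D_s.$$

Take $\delta$ with $C\delta\le\mu/8$. Iterating a constant number of times and using equation 2 completes the proof. □

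#### A.5.2 COMPLETING THE PROOF OF THEOREM 1

Put $\theta=K_1\sqrt\Lambda\,h^{\nu/4}$ and define

$$o_r=\theta(1+hr)^{-\nu/4}e^{-c_1r/n^2},\qquad \beta_r=K\Big(e^{-c_0hr}+\theta^2(1+hr)^{-1-\nu/2}e^{-c_1r/n^2}\Big).$$

The constants are chosen in the following order:

1. $c_0=\min\{\mu/4,1/(4t_1)\}$, and then a large $K$;
2. a large integer $t_2$, and $c_1=\min\{c_0/4,1/(8t_2)\}$;
3. a large $K_1\ge1$, and then a large $t_0\ge\max\{1,6t_1\}$;
4. the constant $c$ in equation 1, which makes $\theta\le1$ as small as required.

Choose $B$, depending only on $K$ and $c_0$, so that $\beta_r\le\gamma_r$ for all $r$. Let $\tilde w$ be the process of Lemma 5.

Let $z^r$ be gradient descent on $\Phi$ with step $h$, started at $w^0$. Since $\Phi(z^r)\le\Delta e^{-\mu hr/2}$, it converges to a deterministic point $w^*\in\mathcal M$, and $\|z^r-w^*\|\le Ce^{-\mu hr/4}$. Define

$$Z_k^r=h\sum_{s<r}\sum_j(P^{r-s})_{kj}\big(\nabla f_j^s(z^s)-\nabla\Phi(z^s)\big).$$

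This vector has mean zero and weights $Ch\sum_{s<r}(P^{r-s})_{kj}$.

With probability at least $1-3N^{-2}\ge1-1/N$, the conclusion of Lemma 6 holds, and that of Lemma 3 holds for all $\tilde w_k^r$ and $Z_k^r$ with $r\le R$. On this event we prove by induction that

$$\operatorname{osc}(w^r)\le o_r,\qquad \sigma_r\le\beta_r\qquad(0\le r\le R).\tag{4}$$

Assume equation 4 for all rounds before $r$. In particular, $w^r=\tilde w^r$. Put $n_1=t_2n^2$.

**Oscillation for $r\le2n_1$.** The case $r=0$ is trivial. By translation invariance, $\mathbb E\tilde w_k^r$ does not depend on $k$. Using $\sum_j(P^t)_{kj}^2\le\kappa_t$ and splitting the sum at $s=r/2$, we get

$$\operatorname{osc}(w^r)\le C_{B,t_2}\sqrt\Lambda\sum_{s<r}h\gamma_s(r-s)^{-\nu/4}\le C_{B,t_2}\sqrt\Lambda\,r^{-\nu/4}\min\{1,hr\}.$$

This is at most $o_r$ for large $K_1$.

**Oscillation for $r>2n_1$.** Lemmas 1(iii) and 2(iii), together with $o_{r-n_1}\le2o_r$, give

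$$\operatorname{osc}(w^r)\le\tfrac14o_{r-n_1}+4L\sum_{s=r-n_1}^{r-1}h\beta_s\le\tfrac12o_r+CK\theta o_r+CKe^{-c_0hr/2}.$$

Since $h\ge\Lambda/n^2$, we have $e^{-c_0hr/2}\le e^{-c_0t_2\Lambda/2}e^{-c_1r/n^2}$. On the other hand, $o_r\ge e^{-c_1r/n^2}/(2R)$. So the last term is at most $o_r/4$ for large $t_2$. The middle term is at most $o_r/4$ for small $\theta$.

This is the only step that needs more than $h\ge n^{-2}$, and it does not occur if $R\le n^2$.

**Distance for $r\le r_0:=\lceil t_0/h\rceil$.** Let $e_k^r=w_k^r-z^r$. Lemma 1(iii) and smoothness give

$$\|e^r\|_\infty\le\|Z^r\|_\infty+C\sum_{s<r}\big(h\|e^s\|_\infty+h^2\big).$$

Here $\|Z^r\|_\infty\le C_{t_0}\sqrt\Lambda\,h^{\nu/4}$ by Lemma 2(i). Gronwall's inequality gives $\|e^r\|_\infty\le C_{t_0}\theta$, which is at most $e^{-c_0(t_0+1)}$ for small $\theta$. Thus, for large $K$,

$$\sigma_r\le\max_k\|w_k^r-w^*\|\le Ke^{-c_0hr}\le\beta_r.\tag{5}$$

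**Distance for $r>r_0$.** Put $s_0=\lceil2r/3\rceil$. By equation 5 and Lemma 1(iii), every $w_k^s$ with $s_0\le s\le r$ satisfies

$$\|w_k^s-w^*\|\le Ke^{-2c_0t_0/3}+2L\sum_{t\ge r_0}h\beta_t\le\delta$$

for large $t_0$ and small $\theta$. Hence Lemma 6 applies.

For $r-m_1\le s<r$ we have $s-s_0+1\ge r/6$ and

$$v^s=P^{s-s_0}w^{s_0}+\sum_{t=s_0}^sP^{s-t}(v^t-w^t).$$

The map $u\mapsto\sqrt{\Gamma(u)_k}$ is a seminorm. So Lemma 2(iv) gives $\sqrt{D_s}\le Co_{s_0}/\sqrt r+Ch\beta_{s_0}\sqrt r$. Lemma 6 now yields

$$\sigma_r\le\tfrac14\beta_{r-m_1}+\frac{Co_{s_0}^2}{hr}+Chr\beta_{s_0}^2.$$

We bound the three terms in turn.

- The first is at most $\beta_r/2$, because $m_1\le r/6$, $c_0hm_1\le1/4$ and $c_1m_1/n^2\le1/16$.
- The second is at most $C\theta^2(1+hr)^{-1-\nu/2}e^{-c_1r/n^2}$, with $C$ independent of $K$. It is at most $\beta_r/4$ for large $K$.
- The third is at most $CK(hr\,e^{-c_0hr/3}+\theta^2)\beta_r$. It is at most $\beta_r/4$ for large $t_0$ and small $\theta$.

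This proves equation 4, and also that $w^r=\tilde w^r$ for all $r\le R$. Finally, Lemma 1 gives $\Phi(w_k^r)\le C\beta_r^2$ and $\Phi(\underline w^r)\le C(\beta_r+o_r^2)^2$. Since $\theta^4(1+hr)^{-\nu}\le K_1^4\Lambda^2r^{-\nu}$, the theorem follows. □

### A.6 PROOF OF THEOREM 2

We first bound both losses from below by the Fourier coefficients of one coordinate. We then show that the low frequencies cannot be small.

#### A.6.1 THE INSTANCE

Let $\chi:\mathbb R^2\to[0,1]$ be smooth, compactly supported, and equal to $1$ on $[-2,2]^2$. For a small absolute constant $a>0$ and for $\xi\in[-1,1]$, set

$$g=y-a\chi x^2,\qquad f_\xi=(1+a\xi\chi x)g^2,\qquad w^0=(0,a).$$

Let $f_\pm=f_{\pm1}$. Every average of these two functions is some $f_\xi$. We have $g^2/2\le f_\xi\le2g^2$ and $\partial_yf_\xi=(2+\mathcal O(a))g$. Also $f_\xi-y^2$ is smooth with compact support. Hence all $f_\xi$ have the zero set $\{g=0\}$, and they satisfy the smoothness and PL conditions with common absolute constants. This proves (i).

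Multiplying the losses by a constant has the same effect on the iterates as multiplying $\eta$ by that constant. We take a small multiplier, depending on $A$, and absorb it into $\eta$. We may then assume that $h$ is small and satisfies the right inequality in equation 1, with $d=2$ and $R=n^2$.

On the convex set $\mathcal K=\{ax^2\le y\le a\}$ we have

$$\partial_xf_\xi=a\xi g^2-4ax(1+a\xi x)g,\qquad \partial_yf_\xi=2(1+a\xi x)g.\tag{6}$$

A local step therefore multiplies $g$ by $1+\mathcal O(\eta)$ and does not increase $y$. So all iterates remain in $\mathcal K$.

Let $x_k^r$ be the first coordinate of $w_k^r$. Put $\hat x^r(\omega)=\frac1N\sum_kx_k^re^{-i\omega\cdot k}$ and $G_r=\frac1N\sum_kg(w_k^r)$. On $\mathcal K$, the value of $g$ at an average equals the average of $g$ plus $a$ times the variance of $x$. Parseval's identity gives

$$g(\underline w^r)=G_r+a\sum_{\omega\ne0}|\hat x^r(\omega)|^2,\qquad G_r\ge(1-Ch)G_{r-1}+a\sum_\omega(1-\lambda_\omega^2)|\hat x^r(\omega)|^2.\tag{7}$$

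The inequality also uses that gossip does not increase the modulus of a Fourier coefficient.

In particular, $g(\underline w^r)\ge G_r\ge ae^{-Chr}$. Since $\Phi\ge g^2/2$, this gives the exponential terms in (ii), and it proves (ii) when $r\le2/h$. From now on let $2/h<r\le cn^2$, so that $h\ge n^{-2}$.

#### A.6.2 COMPLETING THE PROOF OF THEOREM 2

Describe a placement by its signs $\xi\in\{\pm1\}^N$. The maps in Lemma 5 depend on the instance only through $\mathcal M$, $w^0$, the constants, and the losses used in the round. Thus one modified process $\tilde w$ serves all sign vectors, and Lemma 5(ii) holds between any two of them. By Appendix A.5.2, for each fixed number of plus signs, $\tilde w^s=w^s$ for all $s\le n^2$ with probability at least $1-1/N$.

If all signs agree, both processes are deterministic and hence equal. If all signs are $-1$, equation 6 shows that each local step increases $x$ by at least $\eta ag^2$. Moreover, $g\ge c$ during the first $\lceil1/h\rceil$ rounds. The case of all signs $+1$ is symmetric, so

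$$\tilde x_k^s(-\mathbf 1)-\tilde x_k^s(\mathbf 1)\ge c\qquad(1/h\le s\le r).\tag{8}$$

Draw $u$ uniformly from $[-1,1]$. Given $u$, draw the signs independently with mean $u$. For a function $F$ of the signs, put $\partial_jF=\frac12(F|_{\xi_j=1}-F|_{\xi_j=-1})$. Then

$$\frac d{du}\mathbb E_uF=\sum_j\mathbb E_u\partial_jF,\qquad \mathbb E_u|F|^2\ge(1-u^2)\sum_j|\mathbb E_u\partial_jF|^2.\tag{9}$$

The identity follows by differentiating the product measure. The inequality is Bessel's inequality for the orthonormal variables $(\xi_j-u)/\sqrt{1-u^2}$.

Fix $1/h\le s\le r$, and let $X^s(\omega)$ be the Fourier coefficient of $\tilde x^s$. By translation invariance, $\mathbb E_u\partial_j\tilde x_k^s=\psi_{k-j}(u)$ for some $\psi$. Put $\Psi(\omega,u)=\sum_k\psi_k(u)e^{-i\omega\cdot k}$. Lemmas 5(ii) and 2(ii) give

$$|\Psi(\omega,u)|\le C,\qquad |\Psi(\omega,u)-\Psi(0,u)|\le C|\omega|\sqrt r.$$

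Equations 8 and 9 give $|\int_{-1}^1\Psi(0,u)\,du|\ge c$. Choose a small constant $c_2>0$ and set

$$\Omega=\{\omega:\ c_2/2\le|\omega|\sqrt r\le c_2\}.$$

For $\omega\in\Omega$ we obtain $\int_{-1}^1|\Psi(\omega,u)|\,du\ge c$. Since $\Psi$ is bounded, equation 9 implies

$$\mathbb E|X^s(\omega)|^2\ge\frac1{2N}\int_{-1}^1(1-u^2)|\Psi(\omega,u)|^2\,du\ge\frac cN.$$

Also $\mathbb E_uX^s(\omega)=0$, and changing one sign changes $X^s(\omega)$ by at most $C/N$. The bounded differences inequality gives $\mathbb E|X^s(\omega)|^4\le C/N^2$.

For $r\le cn^2$, the set $\Omega$ has $\Theta(Nr^{-\nu/2})$ elements. Hence $W^s=\sum_{\omega\in\Omega}|X^s(\omega)|^2$ satisfies

$$\mathbb EW^s\ge cr^{-\nu/2},\qquad \mathbb E(W^s)^2\le Cr^{-\nu}.$$

Let $W$ be either $W^r$ or the average of $W^s$ over $r-1/h<s\le r$. It obeys the same bounds. By the Paley–Zygmund inequality, $W\ge cr^{-\nu/2}$ with probability at least a constant $c_3>0$.

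Given the number of plus signs, the placement is uniform. So some fixed number of plus signs also gives probability at least $c_3$. The condition $1\le r\le cn^2$ lets us assume $1/N\le c_3/2$. With probability at least $c_3/2$, we then have both $W\ge cr^{-\nu/2}$ and $\tilde w=w$ up to round $r$.

For the first choice of $W$, equation 7 gives $g(\underline w^r)\ge cr^{-\nu/2}$. For the second, note that $1-\lambda_\omega^2\ge c/r$ on $\Omega$. Unrolling equation 7 gives

$$G_r\ge\frac cr\sum_{r-1/h<s\le r}W^s\ge\frac{c\,r^{-\nu/2}}{hr}.$$

The two claims follow from $\Phi\ge g^2/2$ and Jensen's inequality. □

### A.7 PROOF OF THEOREM 3

**The instance.** Let $\vartheta$ be a smooth function of $\|(x-1,y)\|$ that equals $\pi/2$ on $[0,1/2]$ and $0$ on $[2/3,\infty)$. Put $g=y\cos\vartheta+(x-1)\sin\vartheta$. This is a coordinate of the diffeomorphism that rotates each circle around $(1,0)$ by the angle $\vartheta$. It equals $y$ outside a compact set, so $\|\nabla g\|\ge c$. Define

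$$f_1=g^2/2,\qquad f_2=y^2/2,\qquad f_3=K(x^2+y^2),\qquad w^0=(1,0).$$

Give each function, as a single sample, to at least $\lfloor N/3\rfloor$ clients. Each function vanishes at the origin, satisfies the PL inequality, and has bounded second and third derivatives. For a large absolute $K\ge8$, the global loss is strongly convex and satisfies $\Phi\ge f_3/4$.

For small $\eta_0$, all iterates stay in the box $[0,2]\times[-1,1]$. Indeed, the disc on which $f_1\ne f_2$ lies in the interior of the box, and every other step shrinks coordinates toward zero.

Put $\beta=(1-\eta)^T\le1/(1+h)$. Within distance $1/2$ of $(1,0)$, the local steps on $f_1$ multiply $x-1$ by $\beta$ and leave $y$ unchanged. Everywhere, the local steps on $f_2$ multiply $y$ by $\beta$ and leave $x$ unchanged.

**A trap.** Let $\ell=C(1+h^{-1/2})$ with $C$ large. Suppose that the nodes with $|k|\le1.05\ell$ hold $f_1$, and those with $1.05\ell<|k|\le2\ell$ hold $f_2$. Fix smooth functions $X,Y:\mathbb R^\nu\to[1/10,2]$ such that:

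- $X(s)=2-2|s|^{-2}$ for $|s|\ge1.03$, and $X(s)\le1/5$ for $|s|\le1.05$;
- $Y(s)=1/10$ for $|s|\le1.5$, and $Y(s)=1$ for $|s|\ge2$.

For $|s|\ge1.03$, the Laplacian of $X$ is $-4(4-\nu)|s|^{-4}<0$. Put $X_k=X(k/\ell)$ and $Y_k=Y(k/\ell)$. By Taylor's formula, $P-I$ acts on these functions as the Laplacian divided by $(2\nu+1)\ell^2$, up to an error $\mathcal O(\ell^{-3})$. Our choice of $\ell$ therefore gives

$$\begin{aligned}&(PX)_k\le\min\{(1+h)X_k,\tfrac14\},&&(PY)_k=Y_k=\tfrac1{10}&&\text{at the }f_1\text{ nodes},\\&(PX)_k\le X_k,&&(PY)_k\le(1+h)Y_k&&\text{at the }f_2\text{ nodes}.\end{aligned}$$

We claim that each $v_k^r=(x,y)$ satisfies $|x-1|\le X_k$ and $|y|\le Y_k$. For $|k|>2\ell$ this follows from the invariant box. For the other nodes it follows by induction, starting from $v_k^{-1}:=w^0$. Indeed, gossip leaves each $f_1$ node within $1/2$ of $(1,0)$, and the factor $\beta$ cancels each factor $1+h$ above.

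The central node thus always has $x\ge3/4$, and its global loss is at least $9K/64\ge1$. This holds whatever clients occupy the rest of the network.

**A trap is likely to exist.** The pattern occupies $q\le(5\ell)^\nu$ nodes. For large $A$ and $N_0$ we have $6^q\le N^{1/4}$. We can also choose $\lceil N^{3/4}\rceil$ disjoint translates of the pattern that cover at most $N/7$ nodes in total.

Reveal these nodes one at a time. Each has its required type with conditional probability at least $(\lfloor N/3\rfloor-N/7)/N\ge1/6$. So the probability that no translate matches is at most $(1-N^{-1/4})^{N^{3/4}}\le e^{-\sqrt N}$. □

### A.8 PROOF OF COROLLARY 1

For the upper bounds, apply Theorem 1 with $R=\lceil Cn^2/\epsilon\rceil$, so that $\Lambda=\Theta(\Lambda_\epsilon)$. Take $h=c\Lambda^{-2/\nu}$. The condition on $n$ ensures equation 1. For $hr\ge1$, the two bounds of Theorem 1 are at most

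$$C(hr)^{-\nu-2}e^{-cr/n^2}\qquad\text{and}\qquad C(hr)^{-\nu}e^{-cr/n^2}.$$

Solving for $r$ gives the claims.

For the lower bounds, take $A$ from Theorem 3. After adding unused coordinates, the examples of Theorems 2 and 3 belong to the class. We may assume $1/L\le\eta_0$ and that $N$ is large. If $h\ge A(\log N)^{-2/\nu}$, Theorem 3 shows that no number of rounds suffices. Otherwise, Theorem 2 shows that success at a round $r\le cn^2$ requires $\epsilon\ge cr^{-\nu-2}$ for $R_{\rm cl}$, and $\epsilon\ge cr^{-\nu}$ for $R_{\rm av}$. □
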